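# Painlevé II edge of the circular law for brick-wall band matrices: from an exact Riccati steady state to non-Gaussian entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the spectral edge of $N\times N$ non-Hermitian random matrices whose independent entries fill a brick-wall band with $4W$ entries per row. For $W\to\infty$ and $N\gg W^{4/3}\log W$, the edge of the circular law is rounded over a window $W^{-2/3}$. The mean number of eigenvalues outside a circle in this window is asymptotically proportional to the square of the Hastings–McLeod solution of Painlevé II. The limit is the same for every rotation-invariant, sub-Gaussian complex entry distribution with a bounded density, and the exponent $4/3$ cannot be lowered. The proof rests on an exact solution of the complex Gaussian case at every $W$, whose Riccati steady state is a Laguerre gas behind a hard wall. For Gaussian entries we also obtain closed formulas for the limiting eigenvalue distribution and for all $2W$ Lyapunov exponents.

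---

The eigenvalues of a large matrix with independent, identically distributed complex entries fill a disk uniformly [1,2]. Near its boundary the density falls off as a complementary error function over a distance $N^{-1/2}$, a profile shared by a wide class of entry distributions [1,3]. Confining the entries to a band gives the matrix a one-dimensional geometry, and a long band should then have an edge of a different kind.

For Hermitian band matrices, localization on the scale $W^2$ was predicted by Fyodorov and Mirlin [4], and Sodin proved that a long band has an edge window $W^{-4/5}$ [5]. Fyodorov and Le Doussal recently solved the Riccati dynamics of the matrix white-noise Schrödinger operator [6]. They expressed its density of states through a Hankel determinant, found a Painlevé I edge, and conjectured the same profile for Hermitian band matrices. Their solution has since been extended to the other Dyson classes [7] and to the individual Lyapunov exponents [8].

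For non-Hermitian band matrices, Han proved the circular law for several profiles with arbitrarily slowly growing bandwidth [9]. A bulk transition at $N\sim W^2$ was established for characteristic polynomials by M. and T. Shcherbina [10], and Han obtained Poisson and Ginibre local statistics for Gaussian block bands [11]. We know of no determination of the edge profile for a long band. The density is the Laplacian of the growth rate of $\log|\det(X-z)|$ [12], but this rate cannot be reached by analytic continuation from outside the spectrum. The classical solvable Gaussian products [13] do not apply either, because the shift by $z$ destroys their isotropy.

Here we exhibit a band for which the Riccati steady state is explicit. As in Ref. [6], we pass from the steady state to a Hankel determinant and then to a Painlevé equation. We also control samples of finite length, and we remove the Gaussian assumption from the edge law.

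Divide $N=LW$ sites into blocks $1,\dots,L$ of size $W$. A row of $X$ in block $2p-1$ or $2p$ has nonzero entries exactly in the column blocks $2p-2,\dots,2p+1$, as far as these exist. For $L=6$ the block pattern is

$$
\begin{pmatrix}
1&2&2&\cdot&\cdot&\cdot\\
1&2&2&\cdot&\cdot&\cdot\\
\cdot&3&3&4&4&\cdot\\
\cdot&3&3&4&4&\cdot\\
\cdot&\cdot&\cdot&5&5&6\\
\cdot&\cdot&\cdot&5&5&6
\end{pmatrix}. \tag{1}
$$

This is the zero pattern of a block CMV matrix [14]. The numbers label $2W\times2W$ *tiles*, of which the first and last are cut by the boundary. Tile $m$ contains the diagonal block $(m,m)$.

The nonzero entries are independent copies of $\xi/\sqrt{4W}$, where the fixed complex random variable $\xi$ satisfies:

**(H)** The law of $\xi$ is rotation invariant and has a bounded density, $\mathbb E|\xi|^2=1$, and $\mathbb E e^{c|\xi|^2}<\infty$ for some $c>0$.

The *Gaussian case* is that of a standard complex Gaussian $\xi$, and a Ginibre matrix has independent entries of this law. We write $\lambda_i$ for the eigenvalues of $X$ and set

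$$
t=4W|z|^2,\qquad \epsilon=(2W)^{-1/3}.
$$

Let $q$ be the Hastings–McLeod solution, defined by $q''=sq+2q^3$ and $q(s)\sim\operatorname{Ai}(s)$ as $s\to+\infty$. It is positive with $q'<0$, and the GUE Tracy–Widom distribution obeys $(\log F_{\rm TW})'(s)=\int_s^\infty q^2$ [15].

**Theorem 1.** *Assume (H), fix $s\in\mathbb R$, and let $W\to\infty$ with $N/(W^{4/3}\log W)\to\infty$. Then*

$$
\frac{1}{N\epsilon^2}\,\mathbb E\,\#\{i:\ |\lambda_i|^2>1+\epsilon^2s\}\longrightarrow 2q(s)^2. \tag{2}
$$

*If $N/W^{8/3}\to\infty$, the same limit holds in probability without the expectation. In the Gaussian case, if instead $N^3\log W/W^4\to0$, the expected number of eigenvalues in Eq. (2) tends to zero.*

In the regime of Eq. (2), the mean density divided by its bulk value $N/\pi$ therefore converges weakly to $-4q(s)q'(s)$. This profile tends to $1$ inside the disk and decays as $\pi^{-1}e^{-4s^{3/2}/3}$ outside.

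The exact solution behind Theorem 1 involves the largest-eigenvalue distribution of the Laguerre unitary ensemble,

$$
F_\alpha(t)=\frac{Z_\alpha(t)}{Z_\alpha(\infty)},\qquad
Z_\alpha(t)=\int_{[0,t]^W}\Delta(x)^2\prod_{i=1}^W x_i^\alpha e^{-x_i}\,dx_i , \tag{3}
$$

where $\Delta$ is the Vandermonde determinant. We put $F=F_0$, and $\partial_\alpha$ is always evaluated at $\alpha=0$.

**Theorem 2.** *In the Gaussian case, fix $W\ge1$ and let $L\to\infty$. The empirical eigenvalue distribution converges weakly, in probability, to the rotation-invariant law $\mu_W$ with*

$$
\mu_W\{|\lambda|>|z|\}=\frac tW\,\partial_t\partial_\alpha\log F_\alpha(t),\qquad z\ne0. \tag{4}
$$

Both theorems follow from the behaviour of the radial potential

$$
J(t)=\sum_i\log_+\frac{4W|\lambda_i|^2}{t}.
$$

This function is convex and nonincreasing. Its right derivative gives the number of eigenvalues outside the circle of radius $|z|$ as $\mathcal N(t)=-t\,\partial_tJ$. By Jensen's formula, $J$ is the average of $\log|\det(I-X/z)|^2$ over that circle. Rotation invariance then gives

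$$
f_L(t):=\mathbb EJ(t)=\mathbb E\log|\det M|^2-N\log t,\qquad M=\sqrt{4W}\,X+\sqrt t\,I. \tag{5}
$$

Take Gaussian entries and eliminate the blocks of $M$ one at a time. When an odd block $m$ is reached, the earlier steps have only modified tile $m$. They have added its column block $m-1$, multiplied by a $W\times W$ matrix $K_{m-1}$, to its column block $m$. Call $D_m$ and $C_m$ the resulting entries in row blocks $m$ and $m+1$.

Pivoting on $D_m$ adds $-C_mD_m^{-1}$ times row block $m$ to row block $m+1$, inside tile $m+1$. This is the transpose of the previous situation. After transposing the even tiles we obtain the Riccati recursion

$$
\begin{pmatrix}D_m\\C_m\end{pmatrix}
=\begin{pmatrix}\sqrt t\,I\\0\end{pmatrix}
+G_m\begin{pmatrix}I\\K_{m-1}\end{pmatrix},
\qquad K_m=-(C_mD_m^{-1})^{\mathsf T}. \tag{6}
$$

Here the $G_m$ are independent $2W\times2W$ Ginibre matrices, $K_0=0$, and $\det M=\prod_{m\le L}\det D_m$. For even $m$, every solution of the first $m$ block rows of $M\psi=0$ satisfies $\psi_m=K_m\psi_{m+1}$.

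The steady state comes from a symmetry of shifted Ginibre matrices. Identify a $k$-dimensional subspace of $\mathbb C^n$ with its orthogonal projection $P$, and let $dP$ be the uniform measure on such subspaces. For an $n\times n$ matrix $A$, define the probability measure

$$
\pi_k^A(dP)\propto e^{\operatorname{Tr}A^*AP}\,dP .
$$

**Lemma.** *If $P$ has law $\pi_k^A$ and $G$ is an independent Ginibre matrix, then the image of $P$ under $A+G$ has law $\pi_k^{A^*}$.*

*Proof.* Let $U$ be a uniformly chosen orthonormal frame of $P$, and put $Y=(A+G)U$. The joint density of $(U,Y)$ is proportional to

$$
e^{\|AU\|^2-\|Y-AU\|^2}=e^{-\operatorname{Tr}Y^*Y+2\operatorname{Re}\operatorname{Tr}Y^*AU}, \tag{7}
$$

with Hilbert–Schmidt norms. Write $Y=VB$, where $V$ is a uniformly chosen orthonormal frame of the span of $Y$ and $B$ is $k\times k$. The joint density of $(U,V)$ is proportional to

$$
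\int|\det B|^{2(n-k)}e^{-\operatorname{Tr}B^*B+2\operatorname{Re}\operatorname{Tr}B^*V^*AU}\,dB .
$$

The substitution $B\to B^*$ shows that this is invariant under $(U,V,A)\to(V,U,A^*)$. For every $A$ its $U$-marginal is proportional to $e^{\|AU\|^2}$. Hence its $V$-marginal is proportional to $e^{\|A^*V\|^2}$. ∎

To apply the lemma, put $R_m=(I+K_m^*K_m)^{-1}$ and multiply the first equation in (6) on the right by $R_{m-1}^{1/2}$. The result is

$$
\begin{pmatrix}Y_1\\Y_2\end{pmatrix}=(\sqrt t\,\Pi+G_m)U,\qquad
U=\begin{pmatrix}I\\K_{m-1}\end{pmatrix}R_{m-1}^{1/2}, \tag{8}
$$

where $\Pi$ projects on the first $W$ coordinates, $U^*U=I$ and $U^*\Pi U=R_{m-1}$. Given the past, $Y_1-(tR_{m-1})^{1/2}$ and $Y_2$ are independent Ginibre matrices, and $K_m=-(Y_2Y_1^{-1})^{\mathsf T}$.

The eigenvalues $r_i$ of $R_m$ therefore form a Markov chain. They are the eigenvalues of $V^*\Pi V$, where $V$ is an orthonormal frame of the span of $Y$. For a uniform $W$-dimensional subspace of $\mathbb C^{2W}$, these eigenvalues have the Jacobi density $\propto\Delta(r)^2$ on $[0,1]^W$ [16]. By the lemma, the density $\propto\Delta(r)^2e^{t\sum r_i}$ is stationary. In the variables $x_i=t(1-r_i)$ it reads

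$$
P_{\rm st}(x)\propto\Delta(x)^2\prod_i e^{-x_i}\,\mathbf 1_{0<x_i<t}. \tag{9}
$$

This is a Laguerre gas in which the spectral parameter only sets the position of a wall. We denote its averages by $\langle\cdot\rangle_t$.

Since $|\det K_m|^2=\det(I-R_m)/\det R_m$, we have

$$
|\det D_m|^2=\frac{|\det Y_2|^2}{\det(I-R_m)}\,\frac{\det R_m}{\det R_{m-1}} .
$$

The squared singular values of $Y_2$ form the Laguerre gas without a wall. In the steady state this gives $\mathbb E\log|\det D_m|^2=W\log t+f(t)$, where

$$
f(t)=\Big\langle\sum_i\log x_i\Big\rangle_\infty-\Big\langle\sum_i\log x_i\Big\rangle_t=-\partial_\alpha\log F_\alpha(t). \tag{10}
$$

Four estimates, proved in the End Matter, lead from Eq. (10) to the theorems. Below, $c$ and $C$ are positive constants independent of $W$ and $L$.

First, the Gaussian potential $f_L^{\rm G}$ satisfies, for all $W$, $L$ and $t>0$,

$$
0\le Lf(t)-f_L^{\rm G}(t)\le\log\frac{(\pi e)^2W^6}{F(t)^3F'(t)} . \tag{11}
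$$

Second, as $W\to\infty$,

$$
F_{a/\epsilon}(4W+2s/\epsilon)\longrightarrow F_{\rm TW}(s-a). \tag{12}
$$

After analytic continuation this holds locally uniformly in complex $(s,a)$, so all derivatives converge as well.

Third, under (H), for large $W$, all $L$ and $3W\le t\le5W$,

$$
f_L^{\rm G}(tW^{\eta})-3\eta L\le f_L(t)\le f_L^{\rm G}(tW^{-\eta})+3\eta L,
\qquad \eta=\frac{C\log^2W}{W}. \tag{13}
$$

Fourth, under (H) and uniformly in $t>0$,

$$
\operatorname{Var}\log|\det M|^2\le CN . \tag{14}
$$

*Proof of Theorem 2.* At fixed $W$, Eq. (11) gives $f_L^{\rm G}/L\to f$. Derivatives of convex functions converge wherever the limit is differentiable. Thus $\mathbb E\mathcal N(t)/N\to-tf'(t)/W$, which is Eq. (4).

The mean eigenvalue distributions are rotation invariant, and they are tight because $\mathbb E\sum|\lambda_i|^2\le\mathbb E\operatorname{Tr}XX^*\le N$. They therefore converge to $\mu_W$. For smooth, compactly supported $h$,

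$$
\frac1N\sum_i h(\lambda_i)=\frac1{4\pi N}\int\nabla^2h(z)\log|\det(X-z)|^2\,d^2z ,
$$

and this has variance $O(1/N)$ by Eq. (14). ∎

*Proof of Theorem 1.* The circle $|z|^2=1+\epsilon^2s$ corresponds to $t=4W+2s/\epsilon$. By Eq. (12),

$$
f(t)/\epsilon\to\int_s^\infty q^2,\qquad F(t)\to F_{\rm TW}(s),\qquad F'(t)\sim\tfrac12\epsilon F'_{\rm TW}(s).
$$

The right side of Eq. (11) is thus $O(\log W)$, which is $o(L\epsilon)$ by hypothesis. In Eq. (13) the shift of $s$ is $O(\epsilon\log^3W)$, and $\eta L=o(L\epsilon)$. Hence

$$
\frac{f_L(4W+2s/\epsilon)}{L\epsilon}\longrightarrow\int_s^\infty q^2 .
$$

The left side is convex in $s$, with derivative $-(1+o(1))\,\mathbb E\mathcal N/(2N\epsilon^2)$. This proves Eq. (2).

Equation (14) gives $\operatorname{Var}J\le CN$, which is $o(L^2\epsilon^2)$ when $N\gg W^{8/3}$. The same convexity argument then applies in probability. The assertion about short samples is proved in Sec. II of the Supplemental Material. ∎

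The scale $W^{4/3}$ has a physical meaning. In the infinite chain, the equation $X\psi=z\psi$ carries $(\psi_{2p},\psi_{2p+1})$ to $(\psi_{2p+2},\psi_{2p+3})$ by independent $2W\times2W$ transfer matrices. Let $\gamma_1\ge\dots\ge\gamma_{2W}$ be their Lyapunov exponents. Define $\tau_0=1$ and the Hankel determinants

$$
\tau_k=\det_{0\le i,j<k}\big[g^{(i+j)}(t)\big],\qquad
g(t)=\frac{t^{2W+\alpha-1}}{\Gamma(2W+\alpha)}\,{}_1F_1(W;2W+\alpha;t). \tag{15}
$$

**Theorem 3.** *In the Gaussian case, for every $W\ge1$ and $z\ne0$,*

$$
\gamma_k=\frac12\,\partial_\alpha\log\left|\frac{\tau_{k-1}\,\tau_{2W-k+1}}{\tau_k\,\tau_{2W-k}}\right|=-\gamma_{2W+1-k},
\qquad
\gamma_W=\frac12\,\partial_\alpha\log\big|\partial_t^2\log F_\alpha(t)\big| . \tag{16}
$$

*At $|z|^2=1+\epsilon^2s$, with $s$ fixed and $W\to\infty$, the transfer-matrix localization length $\ell=2W/\gamma_W$ satisfies*

$$
\ell\sim(2W)^{4/3}\,\frac{q(s)}{|q'(s)|}. \tag{17}
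$$

The proof is in Sec. I of the Supplemental Material. Equation (16) is a non-Hermitian counterpart of Grabsch's formula [8]. By Eq. (17), the hypothesis of Theorem 1 asks only that the sample exceed this length by more than a logarithmic factor.

In summary, the Gaussian brick-wall band is exactly solvable at every width. For long samples its circular-law edge is described by Painlevé II, and this profile persists for all entry distributions satisfying (H). We expect the same profile for other short-range variance profiles without drift, but do not prove this. Real entries, the crossover at $N\sim W^{4/3}$ and the decay of individual eigenvectors are also left open here.

## End Matter

We prove the estimates (11)–(14).

*A. From the steady state to a finite sample.*—Let $B$ be the $N\times W$ array formed by the columns of tile 1 that lie outside the matrix, and let $E$ be the inclusion of the first block. Choose $K_0$ independently of the tiles, with stationary singular values and independent Haar matrices of left and right singular vectors.

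Started from this $K_0$, the recursion (6) computes

$$
\det(M+BK_0E^{\mathsf T})=\det M\,\det(I-K_0\widetilde K),\qquad \widetilde K=-E^{\mathsf T}M^{-1}B .
$$

The matrix $\widetilde K$ expresses $\psi_1$ through $\psi_0$. It is therefore the output of the same recursion, run for $L$ steps from the right end with initial value zero. Equation (10) gives the exact identity

$$
Lf-f_L^{\rm G}=\mathbb E\log|\det(I-K_0\widetilde K)|^2 . \tag{18}
$$

Averaging over an overall phase of $K_0$ shows that the right side is nonnegative.

For the upper bound, expand the determinant in exterior powers and average over the two Haar matrices, as in Ref. [17]. With $e_k$ the elementary symmetric functions of the eigenvalues, Schur orthogonality gives

$$
\mathbb E_{\rm Haar}|\det(I-K_0\widetilde K)|^2
=\sum_{k=0}^W\frac{e_k(K_0^*K_0)\,e_k(\widetilde K^*\widetilde K)}{\binom Wk^2}
\le H(K_0)H(\widetilde K),
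$$

where $H(K)=\sum_k e_k(K^*K)/\binom Wk$ increases with each singular value.

The Markov chain of singular values is monotone. To see this, recall that the singular values of a fixed square matrix plus complex matrix Brownian motion obey [18]

$$
d\sigma_i=\frac{db_i}{\sqrt2}+\Big[\frac1{4\sigma_i}+\sum_{j\ne i}\frac{\sigma_i}{\sigma_i^2-\sigma_j^2}\Big]d\tau ,
$$

and neither collide nor reach zero. The drift of $\sigma_i$ increases with each $\sigma_j$, $j\neq i$. Two solutions driven by the same noise thus stay ordered, and degenerate initial data follow by continuity.

It follows that increasing the eigenvalues of $R_{m-1}$ stochastically increases the singular values $\sigma_i$ of $Y_1$. Those of $K_m$ then decrease, since they are distributed as the singular values of $Y_2\operatorname{diag}(1/\sigma_i)$. The chain started at $K=0$ is consequently dominated by the stationary one. Jensen's inequality in Eq. (18) now yields

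$$
Lf-f_L^{\rm G}\le2\langle\log H\rangle_t . \tag{19}
$$

The squared singular values of $K$ are $x_i/(t-x_i)$. The beta integral for $1/\binom Wk$ gives

$$
H=\frac{W+1}{\prod_i(t-x_i)}\int_{-1}^1Q_\theta\,\frac{d\theta}2,\qquad
Q_\theta=\prod_i\Big(\frac{1+\theta}2\,t-\theta x_i\Big). \tag{20}
$$

Let $\mathsf L_j$ be the Laguerre polynomials and put $y=(1+\theta)t/(2\theta)$. We use the identity $\langle\prod_i(y-x_i)^2\rangle_\infty=W!^2\sum_{j\le W}\mathsf L_j(y)^2$ [16] and the Hille–Hardy formula [19]:

$$
\langle Q_\theta^2\rangle_\infty\le W!^2\sum_{j\ge0}\theta^{2j}\mathsf L_j(y)^2
=\frac{W!^2}{1-\theta^2}\,e^{-\frac{2y\theta^2}{1-\theta^2}}I_0\Big(\frac{2y\theta}{1-\theta^2}\Big)
\le\frac{W!^2e^t}{1-\theta^2}.
$$

The last step uses $I_0(u)\le e^u$ for $u\ge0$. By Cauchy–Schwarz,

$$
\Big\langle\int_{-1}^1Q_\theta\,\frac{d\theta}2\Big\rangle_t\le\frac\pi2\,\frac{W!\,e^{t/2}}{F(t)^{1/2}} . \tag{21}
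$$

It remains to bound the denominator in Eq. (20). Order the particles as $x_1<\dots<x_W$. Their density is log-supermodular. For such a density, the conditional law of the other coordinates increases stochastically with $x_W$ [20].

The mean of $\sum_{i<W}\log(t-x_i)$ is therefore at least its conditional mean at $x_W=t$. That conditional law is the $(W-1)$-particle Laguerre gas without a wall, reweighted by $\Xi=\prod_{i<W}(t-x_i)_+^2$. In that gas $\mathbb E\,\Xi=(W-1)!^2e^tF'(t)$. Convexity of $u\log u$ gives

$$
\Big\langle\sum_{i<W}\log(t-x_i)\Big\rangle_t\ge\frac{\mathbb E[\Xi\log\Xi]}{2\,\mathbb E\,\Xi}
\ge\frac12\log\big[(W-1)!^2e^tF'(t)\big]. \tag{22}
$$

Finally, $|\mathsf L_j(x)|\le e^{x/2}$ for $x\ge0$ [19], so the density of $x_W$ is at most $W/F(t)$. Hence

$$
\langle\log(t-x_W)\rangle_t\ge\log\frac{F(t)}{eW}.
$$

Insert this bound and Eqs. (21) and (22) into Eq. (19), using Jensen's inequality and $W+1\le2W$. The factors $e^{t/2}$ cancel, and Eq. (11) follows.

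*B. Double scaling with a variable Laguerre parameter.*—We use the contour method of Ref. [21], keeping $\alpha$ complex. For $\alpha>-1$, $F_\alpha(t)$ is the Fredholm determinant $\det(I-\mathcal K)$ on $(t,\infty)$, where

$$
\mathcal K(x,y)=\sum_{j<W}\frac{j!\,e^{-x}y^\alpha\,\mathsf L_j^\alpha(x)\mathsf L_j^\alpha(y)}{\Gamma(j+\alpha+1)}
=\oint\frac{du}{2\pi i}\int\frac{dv}{2\pi i}\,\frac{e^{yv-xu}}{v-u}\,\frac{u^{W+\alpha}(1-v)^W}{v^{W+\alpha}(1-u)^W}.
$$

Here $u$ encircles $1$, and $v$ follows a Hankel contour around $(-\infty,0]$ to its left. The second form follows from Rodrigues' formula, the Laplace transform of $y^\alpha\mathsf L_j^\alpha(y)$, and a geometric sum.

Substitute

$$
u=\frac{1+\epsilon\zeta}2,\quad v=\frac{1+\epsilon\omega}2,\quad x=4W+\frac{2\hat x}\epsilon,\quad y=4W+\frac{2\hat y}\epsilon,\quad\alpha=\frac a\epsilon .
$$

After a conjugation, the kernel on $s+\mathbb R_+$ becomes

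$$
\iint\frac{d\zeta\,d\omega}{(2\pi i)^2}\,\frac{e^{\varphi(\zeta)-\varphi(\omega)-\hat x\zeta+\hat y\omega}}{\zeta-\omega},
\qquad
\varphi(\zeta)=\frac{\operatorname{artanh}\epsilon\zeta-\epsilon\zeta}{\epsilon^3}+\frac a\epsilon\log(1+\epsilon\zeta).
$$

Take $\zeta$ on the rays $\arg\zeta=\pm\pi/4$, $|\zeta|\ge1$, joined by an arc of the unit circle, and take $\omega$ on the mirror image. Both contours are oriented upwards.

Along $\zeta=\rho e^{\pm i\pi/4}$, the real part of the first term of $\varphi$ has $\rho$-derivative

$$
-\frac{\rho^2+\epsilon^2\rho^4}{\sqrt2\,(1+\epsilon^4\rho^4)}\le-\frac{\min(\rho^2,\epsilon^{-2})}{\sqrt2}.
$$

That term is odd, so the same estimate controls the $\omega$ integral. The second term is $O(|\zeta|)$ on both contours. For $(s,a)$ in a complex compact set and small $\epsilon$, the integrand is therefore bounded by

$$
C\exp\big[-|\zeta|-|\omega|-c(\hat x-s)-c(\hat y-s)\big].
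$$

Since $\varphi(\zeta)\to\zeta^3/3+a\zeta$, the kernel converges to the Airy kernel at $(\hat x-a,\hat y-a)$. Hadamard's inequality gives locally uniform convergence of the Fredholm series, whose terms are analytic in $(s,a)$. This proves Eq. (12).

*C. Non-Gaussian entries.*—We replace the rows one at a time. Row replacement and row resampling are familiar tools for non-Hermitian matrices [2,11]. The point here is that the replacement error is bounded by a small multiple of $-t\partial_tf_L$, so it can be absorbed into a shift of the radius.

Let each row independently have entries of type $\xi$ with probability $\theta$, and Gaussian entries otherwise. Write $f_{L,\theta}$ for the resulting potential and put $\mathcal X=\sqrt{4W}X$.

Fix a row $i$, with support $I_i$. Let $v$ be the vector of its cofactors in $M$, normalized by $\sum_{j\in I_i}|v_j|^2=1$. This is possible because all principal minors are almost surely nonzero. The vector $v$ is independent of row $i$ and is annihilated by all other rows. Up to a factor independent of row $i$,

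$$
\det M\propto S_i+w_i,\qquad S_i=\sum_{j\in I_i}\mathcal X_{ij}v_j,\qquad w_i=\sqrt t\,v_i .
$$

Let $S$ denote this sum for a row of type $\xi$, and let $S^{\rm G}$ be a standard complex Gaussian. Then

$$
\partial_\theta f_{L,\theta}=\sum_i\mathbb E\,\Psi_i,\qquad
\Psi_i=\mathbb E\big[\log|S+w_i|^2-\log|S^{\rm G}+w_i|^2\,\big|\,v\big]. \tag{23}
$$

By rotation invariance, $\log|S_i+w_i|^2$ may be replaced by $\log\max(|S_i|^2,|w_i|^2)$ inside the expectation. Multiply row $i$ of $\mathcal X$ by $e^{y_i/2}$. The derivative of the potential in $y_i$ is then $\mathbb P(|S_i|>|w_i|)$, and it is continuous in all the $y_j$. Scaling all rows together amounts to changing $t$, so

$$
-t\,\partial_tf_{L,\theta}=\sum_i\mathbb P(|S_i|>|w_i|)\ge(1-\theta)\sum_i\mathbb E\,e^{-|w_i|^2}. \tag{24}
$$

We next estimate $\Psi_i$. The characteristic function of $\xi$ is $\phi(k)=\mathbb E J_0(|k||\xi|)$, $k\in\mathbb R^2$, with $J_0$ the Bessel function. By (H), it is $O(|k|^{-1/2})$ at infinity, has modulus less than one for $k\ne0$, and satisfies

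$$
\log\phi(k)=-\tfrac14|k|^2+\beta|k|^4+O(|k|^6)
$$

near zero, for a constant $\beta$. Thus $|\phi(k)|\le(1+c|k|^2)^{-1/4}$. If $|v_j|^2\le\delta$ on $I_i$, concavity of the logarithm gives

$$
|\phi_S(k)|=\prod_{j\in I_i}\big|\phi(|v_j|k)\big|\le(1+c\delta|k|^2)^{-1/(4\delta)} . \tag{25}
$$

It follows that $S$ has a density bounded uniformly in $v$. Indeed, either some $|v_j|^2$ exceeds $1/8$ and that summand has a bounded density, or Eq. (25) with $\delta=1/8$ is integrable. The variable $S$ is also uniformly sub-Gaussian.

These two facts give $\operatorname{Var}(\log|S+w_i|^2\mid v)\le C$, and the Efron–Stein inequality over rows proves Eq. (14). Combined with the representation by $\log\max$, they also give

$$
|\Psi_i|\le Ce^{-c|w_i|^2}. \tag{26}
$$

For small $\delta$ we need a finer bound. We have

$$
\Psi_i=-\frac1\pi\int\frac{\phi_S(k)-e^{-|k|^2/4}}{|k|^2}\,e^{ik\cdot w_i}\,d^2k ,
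$$

because both sides, as functions of $w_i$, vanish at infinity and have the same Laplacian. By Eq. (25), the region $|k|>\delta^{-1/4}$ contributes $O(\delta^2)$. In the remaining region,

$$
\phi_S(k)=e^{-|k|^2/4}\Big[1+\beta|k|^4\sum_{j\in I_i}|v_j|^4+O\big(\delta^2(|k|^6+|k|^8)\big)\Big].
$$

The Fourier transform of $|k|^2e^{-|k|^2/4}$ is a multiple of $(1-|w|^2)e^{-|w|^2}$. Therefore

$$
|\Psi_i|\le C\delta\,(1+|w_i|^2)\,e^{-|w_i|^2}+C\delta^2 . \tag{27}
$$

We now show that $v$ is spread out. For large $W$ and $2W\le t\le8W$, we claim that with probability at least $1-W^{-2}$,

$$
|v_j|^2\le\frac{C\log W}{W}\qquad\text{for all } j\in I_i\setminus\{i\}. \tag{28}
$$

The argument uses independence and nets, in the manner of Ref. [22]. Condition on the types of the rows. The common kernel of the rows other than $i$ and $j$ is two-dimensional, contains $v$, and is independent of row $j$.

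Apply the sub-Gaussian tail bound to an orthonormal basis of the restriction of this kernel to $I_j$. Together with the equation in row $j$, it gives, with probability at least $1-W^{-4}$,

$$
t|v_j|^2=\Big|\sum_l\mathcal X_{jl}v_l\Big|^2\le C\log W\sum_{l\in I_j}|v_l|^2 .
$$

It remains to show that the last sum is $O(1)$. Let $i$ lie in block $2p-1$ or $2p$. If $I_j$ extends to the left of $I_i$, its extra part consists of blocks $2p-4$ and $2p-3$. The rows in blocks up to $2p-4$ force the restriction of $v$ to these two blocks into a $W$-dimensional space $\mathcal V$, the graph of $K_{2p-4}$. This space is independent of tile $2p-3$.

Outside an event of probability $e^{-cW}$, tiles $2p-3$ and $2p-2$ of $M$ have norm at most $C\sqrt W$. For a fixed unit vector in $\mathcal V$, its image under tile $2p-3$ has $2W$ independent complex coordinates with bounded densities. The norm of the image is below $2\delta_0\sqrt W$ with probability at most $(C\delta_0)^{4W}$.

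A $(\delta_0/C)$-net of the unit sphere of $\mathcal V$ has at most $(C'/\delta_0)^{2W}$ points. For a small constant $\delta_0$, tile $2p-3$ therefore expands every vector of $\mathcal V$ by at least $\delta_0\sqrt W$, except with exponentially small probability. The equations in row blocks $2p-3$ and $2p-2$ then bound the extra part of $v$ by a constant. The right side is symmetric, and a union bound over $j$ proves Eq. (28).

Use Eq. (26) when $|w_i|^2>C\log W$ or Eq. (28) fails. Otherwise use Eq. (27) with $\delta=C\log W/W$. With $\eta$ as in Eq. (13), this gives $\mathbb E|\Psi_i|\le\eta\,\mathbb Ee^{-|w_i|^2}+\eta/W$. By Eqs. (23) and (24),

$$
|\partial_\theta f_{L,\theta}|\le\eta\min\Big(N,\ \frac{-t\,\partial_tf_{L,\theta}}{1-\theta}\Big)+\eta L . \tag{29}
$$

Along the curve $t(\theta)=t_0(1-\theta)^{\eta}$, the total derivative of $f_{L,\theta}$ is thus at least $-\eta L$. Along $t(\theta)=t_0(1-\theta)^{-\eta}$, it is at most $\eta L$. Integrate up to $\theta=1-1/W$, choosing $t_0$ so that the curve ends at $t$. For large $W$ both curves stay in $[2W,8W]$. The remaining interval of $\theta$, taken at fixed $t$, contributes at most $2\eta L$. This proves Eq. (13).

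## Supplemental Material

### I. Lyapunov spectrum and Hankel determinants

We prove Theorem 3 of the Main Text. Put $n=2W$.

*Stationary subspaces.*—The transfer matrix has the law of

$$
T=-\big[(A+G')^*\big]^{-1}(A+G),\qquad A=\sqrt t\begin{pmatrix}0&I\\0&0\end{pmatrix},
$$

with independent Ginibre matrices $G$ and $G'$. Both $\log\|T\|$ and $\log\|T^{-1}\|$ are integrable.

Since $A^*A+AA^*=tI$, taking orthogonal complements exchanges $\pi_k^{A^*}$ and $\pi_{n-k}^A$. For invertible $B$, the complement of $(B^*)^{-1}P$ is $BP^\perp$. Two applications of the lemma show that $\pi_k^A$ is stationary for $T$.

The volume factor of $(B^*)^{-1}$ on $P$ equals that of $B$ on $P^\perp$ divided by $|\det B|$. Since $\pi_k^A$ has a density, the volume of the initial subspace almost surely grows at the maximal rate. By the ergodic theorem, this rate equals the mean stationary increment. Hence

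$$
2(\gamma_1+\dots+\gamma_k)=\mathcal S_k+\mathcal S_{n-k}-\mathcal S_n , \tag{S1}
$$

where $\mathcal S_k=\mathbb E\log\det Y^*Y$ under the density (7), and $\mathcal S_0=0$.

*Character expansion.*—For a partition $\kappa$ with at most $k$ parts, let $s_\kappa$ be the Schur function and $H_\kappa$ the product of its hook lengths. Put

$$
m_l=\kappa_l-l+1,\qquad [n]_\kappa=H_\kappa s_\kappa(1^n)=\prod_{l\le k}\frac{\Gamma(n+m_l)}{\Gamma(n-l+1)}.
$$

We use three classical integrals [23], over orthonormal $n\times k$ frames and positive $k\times k$ matrices:

$$
\int e^{2\operatorname{Re}\operatorname{Tr}B^*U}dU=\sum_\kappa\frac{s_\kappa(B^*B)}{H_\kappa[n]_\kappa},
\qquad
\int s_\kappa(V^*\Pi V\Sigma)\,dV=\frac{s_\kappa(1^W)\,s_\kappa(\Sigma)}{s_\kappa(1^n)},
$$

$$
\int_{\Sigma>0}(\det\Sigma)^{n-k+y}e^{-\operatorname{Tr}\Sigma}s_\kappa(\Sigma)\,d\Sigma\ \propto\ s_\kappa(1^k)\prod_{l\le k}\Gamma(n+y+m_l).
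$$

Apply them to Eq. (7), with $Y=V\Sigma^{1/2}$ and $AA^*=t\Pi$. Up to a factor independent of $y$,

$$
\mathbb E(\det Y^*Y)^y\propto\sum_\kappa t^{|\kappa|}s_\kappa(1^W)s_\kappa(1^k)\prod_{l\le k}\frac{\Gamma(n+y+m_l)}{\Gamma(n+m_l)^2}.
$$

Differentiation at $y=0$ gives

$$
\mathcal S_k=-\partial_\alpha\log\mathcal Z_k,\qquad
\mathcal Z_k=\sum_\kappa\frac{t^{|\kappa|}s_\kappa(1^W)s_\kappa(1^k)}{\prod_{l\le k}\Gamma(n+\alpha+m_l)}>0. \tag{S2}
$$

*Hankel form.*—Put $\nu=n+\alpha$ and $h_m=\binom{W+m-1}{m}$, with $h_m=0$ for $m<0$. The series for $g$ gives

$$
g^{(i+j)}(t)=\sum_m h_{m+i}\,\frac{t^{\nu+m-1-j}}{\Gamma(\nu+m-j)} .
$$

Apply Cauchy–Binet. The first minor is $s_\kappa(1^W)$, by the Jacobi–Trudi identity. The second is $t^{k(\nu-k)+|\kappa|}/\prod_l\Gamma(\nu+m_l)$ times a Vandermonde determinant in the $m_l$, which is proportional to $s_\kappa(1^k)$. Thus

$$
\tau_k=c_k\,t^{k(\nu-k)}\mathcal Z_k ,
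$$

with $c_k\ne0$ depending only on $k$. It follows that $\mathcal S_k=k\log t-\partial_\alpha\log|\tau_k|$. Substitution into Eq. (S1) proves the first formula in Eq. (16).

*The central exponent.*—By Euler's integral, $g$ is proportional to the convolution of $g_1(x)=x^{W+\alpha-1}$ and $g_2(x)=x^{W-1}e^x$. For $i,j<W$ and $\alpha>-1$ no boundary terms arise on differentiation, so $g^{(i+j)}\propto g_1^{(i)}*g_2^{(j)}$.

Andréief's identity then gives $\tau_W\propto e^{Wt}F_\alpha(t)$, with a factor independent of $t$. The Toda identity for Hankel determinants,

$$
\frac{\tau_{W+1}\tau_{W-1}}{\tau_W^2}=\partial_t^2\log|\tau_W| ,
$$

yields the second formula in Eq. (16). Finally, Eq. (12) gives

$$
\frac{\gamma_W}{\epsilon}\longrightarrow\frac12\,\partial_a\log q(s-a)^2\Big|_{a=0}=-\frac{q'(s)}{q(s)},
$$

which is Eq. (17). ∎

### II. Short samples and optimality of the exponent 4/3

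We prove the last assertion of Theorem 1 by the moment method for spectral radii [24]. Schur's inequality gives $\sum_i|\lambda_i|^{2k}\le\operatorname{Tr}X^k(X^*)^k$.

*Reduction to a random walk.*—Expand the expectation of this trace by Wick's rule. Fix a path of $k$ steps in $X^k$ that leaves site $x$ exactly $n_x$ times. A pairing with a path in the conjugate factor is a reordering of these steps into a path with the same starting point. It is determined by the order of departures at each site, so there are at most $\prod_xn_x!$ pairings.

Now fix the sequence of blocks visited, with $k_m$ departures from block $m$. Summing $\prod_xn_x!$ over the choices of sites in that block gives

$$
W(W+1)\cdots(W+k_m-1)\le W^{k_m}e^{k_m^2/2W}.
$$

Therefore

$$
\mathbb E\sum_i|\lambda_i|^{2k}\le N\max_{m_0}\mathbf E_{m_0}\Big[e^{\sum_mk_m^2/2W};\ \text{the walk stays in }[1,L]\Big]. \tag{S3}
$$

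Here the walk starts at $m_0$ and jumps from $2p-1$ or $2p$ to a uniform element of $\{2p-2,\dots,2p+1\}$. Its index $p$ performs a lazy simple random walk.

*Survival against self-intersections.*—Over $L^2$ steps the walk stays in $[1,L]$ with probability at most $1-c$. The expected number of visits to any block is at most $CL$. By the strong Markov property, that number divided by $L$ has uniformly exponential tails.

Let $Q$ be the sum of the squared occupation numbers over these $L^2$ steps. It is at most twice the sum, over all times, of the number of present and later visits to the current block. Jensen's inequality gives $\mathbf E\,e^{cQ/L^3}\le2$ for a small $c$.

Take $k=rL^2$ with $r=\lfloor c_0W/L^3\rfloor$, and split the walk into $r$ segments. By Cauchy–Schwarz, $\sum_mk_m^2\le r(Q_1+\dots+Q_r)$. For small $c_0$, a second use of Cauchy–Schwarz bounds the contribution of each segment by

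$$
\mathbf E\big[e^{c_0Q/2L^3};\ \text{survival}\big]\le(1-c)^{1/2}\big(\mathbf E\,e^{c_0Q/L^3}\big)^{1/2}\le e^{-2c_1},
$$

with $c_1>0$. By the Markov property, the right side of Eq. (S3) is at most $Ne^{-2c_1r}$. Hence

$$
\mathbb E\,\#\{i:\ |\lambda_i|^2\ge e^{-c_1/L^2}\}\le Ne^{-c_1r}.
$$

The hypothesis $N^3\log W/W^4\to0$ means that $r/\log W\to\infty$, so this bound tends to zero. It also gives $L^{-2}\gg\epsilon^2$, so that eventually $e^{-c_1/L^2}<1+\epsilon^2s$. This completes the proof of Theorem 1. ∎
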